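# Polyhedral Annexation Can Need $\Omega(N^{\lfloor k/2\rfloor})$ Vertices or Facets When a Certificate of Size $N$ Exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyhedral annexation proves that a convex set $D$ lies in a convex set $C$ by constructing a polytope between them, together with all its vertices and facets. We determine how wasteful this can be. For each fixed $k\ge4$ we construct in $R^k$ a polytope with at most $N$ facets, contained in a polytope with at most $N$ vertices, such that every polytope between the two has $\Omega(N^{\lfloor k/2\rfloor})$ vertices or facets. The exponent is best possible, and the bound survives a relative tolerance of order $N^{-2}$. It gives concave minimization problems of rank $k$ on which no choice of cuts makes annexation efficient. On the same problems, and with the same tolerance, another general method needs only $O(N^{(\lfloor k/2\rfloor+1)/2}\log^2N)$ linear maximizations over $D$ and over the polar of $C$. This last bound counts subproblems, not running time.

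**Key words.** Geometric Complementarity Problem, Generalized Rank $k$ Property, polyhedral annexation, nested polytopes, lower bounds.

## 1. Introduction

A global optimization method must end with a proof that its incumbent is optimal. In the framework of Tuy [1] and Tuy and Horst [2], this is a proof of an inclusion $D\subset C$, where $D$ comes from the feasible set and the convex set $C$ comes from the objective. For problems with the Generalized Rank $k$ Property of [1], the inclusion can be tested in $R^k$.

Two operations are available. One can show that a halfspace contains $D$ by solving a subproblem

$$SP(v)\qquad g(v)=\max\{\langle v,x\rangle: x\in D\},$$

and one can show that a point belongs to $C$ by evaluating the objective. A proof made of these operations consists of a polytope $Q\supset D$ given by its facets and a polytope $P\subset C$ given by its vertices, with $Q\subset P$.

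Polyhedral annexation, the basis of Algorithm 1 of [1], produces only proofs with $Q=P$. It therefore has to handle both the vertices and the facets of one polytope. Section 4 of [1] points out the growth of the resulting vertex lists, and discusses deeper cuts, restarts and conical subdivision. Any choice of cuts is limited by the answer to the following question:

> Let $Q\subset P$ be polytopes in $R^k$, where $Q$ has $N$ facets and $P$ has $N$ vertices. Is there a polytope between them with few vertices and few facets?

The polytope $P$ has $O(N^{\lfloor k/2\rfloor})$ facets by the Upper Bound Theorem [3]. Familiar examples suggest that a good intermediate polytope should be much smaller than this in high dimension.

EXAMPLE 1. If $k\le3$, Euler's formula shows that $P$ itself has $O(N)$ vertices and facets.

EXAMPLE 2. Every convex body of unit diameter in $R^k$ can be approximated within $\varepsilon$ by a polytope with $O(\varepsilon^{-(k-1)/2})$ faces of all dimensions [4]. A ball requires this order for the vertices alone, and also for the facets alone. In the worst case over bodies, asking for both costs only a constant factor.

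EXAMPLE 3. Let $\|\cdot\|$ be the gauge of a regular $n$-gon, let $k=2m$ and $m=r^2$, and put

$$Q=\{x\in(R^2)^m:\max_i\|x_i\|\le1\},\qquad P=\Big\{x:\sum_i\|x_i\|\le m\Big\}.$$

Here $N=mn$, while $Q$ has $n^m$ vertices and $P$ has $n^m$ facets. Divide the indices into $r$ groups of size $r$, and require $\sum\|x_i\|\le r$ in each group. This defines a polytope between $Q$ and $P$ with only $(rn)^r$ vertices and $rn^r$ facets. The exponent has dropped from $k/2$ to $\sqrt{k/2}$.

We shall show that in general the exponent cannot be lowered at all (Theorem 1). We shall also show that this is a defect of annexation, since a method that allows $Q\ne P$ needs fewer subproblems (Theorem 2).

The closest earlier results known to us concern convex hull algorithms. Avis, Bremner and Seidel [5] and Bremner [6] showed that incremental algorithms can be forced through large intermediate polytopes. Bremner's exponent is about $\sqrt k$ and holds for every order of inserting the vertices. The products of sums of polygons in Example 3 are taken from this line of work. There the final polytope is small, and the obstacle is the way it is reached. In our problem every admissible final polytope is large, and the exponent is the optimal $\lfloor k/2\rfloor$.

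The inequality of Figiel, Lindenstrauss and Milman [7] also trades vertices against facets. It forces $e^{\Omega(\sqrt k)}$ of one kind in a centrally symmetric polytope. Algorithms for nested polytopes, such as those of [8, 9], minimize just one of the two numbers. In the plane, the number of subproblems used by the chord algorithm was compared with the best possible number in [10].

Section 2 gives the definitions and states the main theorem, which is proved in Section 3. Section 4 presents the method that uses fewer subproblems. Section 5 applies the results to the algorithms discussed in [1].

## 2. Certificates and Interpolants

We write $B$ for the Euclidean unit ball and $S^*=\{y:\langle x,y\rangle\le1\ \forall x\in S\}$ for the polar of $S$. Throughout, $m=\lfloor k/2\rfloor$.

DEFINITION 1. Let $D\subset C$ be compact convex sets in $R^k$. A *certificate of size $N$* is a pair of polytopes with

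$$D\subset Q\subset P\subset C,$$

where $Q$ has at most $N$ facets and $P$ has at most $N$ vertices. An *interpolant* is a single polytope $R$ with $D\subset R\subset C$.

REMARK 1. A certificate is checked with $N$ subproblems and $N$ membership tests. The remaining inclusion $Q\subset P$ requires no access to $D$ or $C$. It may, however, require much computation: deciding such inclusions is coNP-complete when $k$ varies [11].

THEOREM 1. *For every $k\ge4$ there is $c>0$ with the following property. Let $n\ge1$ be an integer, and put*

$$N=4m^3(n+4),\qquad \lambda=1+c/n^2 .$$

*There are polytopes in $R^k$ with $cB\subset Q\subset P\subset c^{-1}B$ such that:*

(i) *$Q$ has at most $N$ facets and $P$ has at most $N$ vertices;*

(ii) *every polytope $R$ satisfying*

$$\lambda^{-1}Q\subset R\subset\lambda P \tag{1}$$

*has at least $n^m$ vertices or at least $n^m$ facets.*

REMARK 2. For fixed $k$ we have $n^m=\Omega(N^m)$, which matches the Upper Bound Theorem up to a constant factor. The counts are also explicit in $k$. Taking $n=2$ gives a certificate of size at most $3k^3$, while every interpolant has at least $2^{\lfloor k/2\rfloor}$ vertices or facets.

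## 3. How to Construct Pairs with No Small Interpolant

We place small pieces of the pair in Example 3 at several sites along a circle. To save vertices at a site, an interpolant must contain a long segment whose direction is close to a prescribed subspace. To save facets, its polar must contain such a segment. The subspaces are chosen so that the two requirements are incompatible.

Until the last step we assume that $k=2m$. All constants in $O(\cdot)$ in this section depend only on $k$.

### (I) THE SITES

Put $d=m-1$ and $s=d^2+1$. Write $R^k=Z\oplus W$ orthogonally, with $\dim Z=2$ and $\dim W=2d$. By the lemma in the Appendix, there are $d$-dimensional subspaces $W_1,\dots,W_s$ of $W$ such that

$$\dim\operatorname{span}(a_1,\dots,a_s)\ge d+1\quad\text{whenever } a_j\in W_j\setminus\{0\}\text{ for all }j. \tag{2}$$

Set $W_{s+j}=W_j$. Let $z_1,\dots,z_{2s}$ be the vertices of a regular polygon $\Pi$ inscribed in the unit circle of $Z$.

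For each $j$, choose an orthonormal basis $e_{j1},\dots,e_{jm}$ of $\operatorname{span}(z_j)\oplus W_j$ with $\langle e_{ji},z_j\rangle=1/\sqrt m$. Then

$$\sqrt m\,e_{ji}=z_j+w_{ji},$$

where $w_{j1},\dots,w_{jm}$ are the vertices of a $d$-simplex $\Delta_j\subset W_j$ with barycentre $0$. Its relative boundary $\partial\Delta_j$ does not contain $0$.

Two subspaces of $W$ of dimension at least $d+1$ cannot be orthogonal. Hence (2) and compactness give $\mu>0$ such that

$$\max_{j\le s<l}|\langle a_j,a_l\rangle|\ge\mu\quad\text{whenever } a_j\in\partial\Delta_j\ (j=1,\dots,2s). \tag{3}$$

Define $M>0$ by $\mu M^2=5k^2$. Let $T_j$ be the linear map that fixes $Z$ pointwise and multiplies $W$ by $M$ if $j\le s$, and by $1/M$ if $j>s$.

Complete the $e_{ji}$ to an orthonormal basis of $R^k$ by vectors $e'_{j1},\dots,e'_{jm}$. For $\xi=(\alpha,\beta)\in R^2$ put

$$p_{ji}(\xi)=\sqrt m\,T_j(\alpha e_{ji}+\beta e'_{ji}),\qquad q_{ji}(\xi)=\sqrt m\,T_j^{-1}(\alpha e_{ji}+\beta e'_{ji}).$$

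Since $T_j$ is symmetric,

$$\langle p_{ji}(\xi),q_{ji'}(\zeta)\rangle=\begin{cases}m\langle\xi,\zeta\rangle,& i=i',\\ 0,& i\ne i'.\end{cases} \tag{4}$$

Let $o=(1,0)$. For every $j$, the average over $i$ of the $p_{ji}(o)$ is $z_j$, and so is the average of the $q_{ji}(o)$. Moreover,

$$p_{ji}(o)=z_j+Mw_{ji}\ \ (j\le s),\qquad q_{ji}(o)=z_j+Mw_{ji}\ \ (j>s). \tag{5}$$

For $l\ne j$, both $p_{ji}(o)$ and $q_{ji}(o)$ have inner product $\langle z_j,z_l\rangle<1$ with $z_l$. We can therefore fix $\delta\in(0,1/2]$ and $\eta_0\in(0,1)$ such that

$$\langle p_{ji}(\xi),z_l\rangle\le1-\eta_0,\qquad \langle q_{ji}(\xi),z_l\rangle\le1-\eta_0 \tag{6}$$

whenever $l\ne j$ and $|\xi-o|\le2\delta$.

### (II) A POLYGONAL ARC

Let $\rho\in(0,\delta/2]$. This number will be chosen last, depending only on $k$. Let $U$ consist of the $n+3$ unit vectors of $R^2$ with polar angles

$$-\delta,\ \ 0,\ \rho/n,\ 2\rho/n,\dots,\ \rho,\ \ \delta .$$

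For each chord joining consecutive members of $U$, take the vector $v$ whose inner product with both endpoints is $1$. Let $V$ be the set of these $n+2$ vectors.

Call $u\in U$ *inner* if its angle lies in $[0,\rho]$, and then put $\bar u=u$. Call $v\in V$ *inner* if both endpoints of its chord are inner, and then let $\bar v$ be the midpoint of that chord. Each of $U$ and $V$ has at least $n$ inner members. Let $\Sigma$ be the cone of vectors with angles in $[-\delta,\delta]$, and put

$$\kappa=\tfrac12(1-\cos(\rho/n))\ge\rho^2/(10n^2).$$

We shall use three facts.

(a) We have $\langle u,v\rangle\le1$ on $U\times V$. If $\xi\in\Sigma$ and $\langle\xi,v\rangle\le1$ for all $v\in V$, then $\xi\in\operatorname{conv}(U\cup\{0\})$.

(b) If $u$ is inner, then $\langle u,\bar u\rangle=1$ and $\langle u',\bar u\rangle\le1-\kappa$ for every other $u'\in U$. The same holds with $V$ in place of $U$.

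(c) All members of $U\cup V$ are within $2\delta$ of $o$. The inner ones and their barred companions are within $2\rho$ of $o$.

Only the second half of (b) needs comment. Suppose that the arc of $v'$ has half-angle $h$, and that $u\in U$ is outside this arc at angular distance $\alpha$ from it. Then

$$\langle u,v'\rangle=\cos(\alpha+h)/\cos h\le\cos\alpha .$$

If $v\ne v'$ is inner, one endpoint of its chord has $\alpha\ge\rho/n$. Averaging over the two endpoints gives (b).

### (III) THE POLYTOPES

Consider the cones

$$O_j=\Big\{\frac1m\sum_{i=1}^m p_{ji}(\xi_i):\ \xi_1,\dots,\xi_m\in\Sigma\Big\}.$$

The map defining $O_j$ is a linear isomorphism from $(R^2)^m$ to $R^k$, so $z_j\in\operatorname{int}O_j$.

Let $z_1^*,\dots,z_{2s}^*$ be the vertices of the polar of $\Pi$ in $Z$, and let $b_1,\dots,b_{2d}$ be an orthonormal basis of $W$. For $0<\eta\le\eta_0$ put

$$P_0=\operatorname{conv}\{z_l^*,\pm b_t\},$$

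$$Q_\eta=\{x:\ (1-\eta)\langle z_l^*,x\rangle\le1,\ \ |\langle b_t,x\rangle|\le\eta\ \ \forall l,t\}.$$

As $\eta\downarrow0$, the compact sets $Q_\eta$ decrease to $\Pi$. Every point of $\Pi$ other than a vertex has norm less than $1$, and so lies in $\operatorname{int}P_0$. Hence the compact sets

$$Q_\eta\setminus\Big((1-\eta)\operatorname{int}P_0\ \cup\ \bigcup_j\operatorname{int}O_j\Big)$$

decrease and have empty intersection. We can thus fix $\eta$, independent of $n$ and $\rho$, such that

$$Q_\eta\subset(1-\eta)P_0\ \cup\ \bigcup_jO_j. \tag{7}$$

Now define two finite sets, with all indices running over their ranges:

$$\mathcal P=\{p_{ji}(u):u\in U\}\cup\{(1-\eta)z_l^*,\ \pm(1-\eta)b_t\},$$

$$\mathcal Q=\{q_{ji}(v):v\in V\}\cup\{(1-\eta)z_l^*,\ \pm b_t/\eta\}.$$

Our polytopes are $P=\operatorname{conv}\mathcal P$ and $Q=\mathcal Q^*$. Note that $Q^*=\operatorname{conv}\mathcal Q$.

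All members of $\mathcal P\cup\mathcal Q$ have norm $O(1)$. So $Q$ contains a ball, and $P$ is contained in a ball, with centre $0$ and radii depending only on $k$. Since $s\le m^2$ and $m\ge2$,

$$|\mathcal P|,\ |\mathcal Q|\le2sm(n+3)+2s+4d\le2m^3(n+4). \tag{8}$$

Say that the vectors $p_{ji}(u)$ and $q_{ji}(v)$ *belong to site $j$*. By (6), (c) and the definitions,

$$\langle y,z_j\rangle\le1-\eta\quad\text{for every } y\in\mathcal P\cup\mathcal Q\text{ not belonging to site } j. \tag{9}$$

PROPOSITION 1. *We have $Q\subset P$.*

*Proof.* Let $x\in Q$. Since $Q\subset Q_\eta$ and $(1-\eta)P_0\subset P$, by (7) we may assume that $x=\frac1m\sum_ip_{ji}(\xi_i)$ for some $j$, with all $\xi_i\in\Sigma$. By (4),

$$\langle\xi_i,v\rangle=\langle x,q_{ji}(v)\rangle\le1\qquad(v\in V).$$

Fact (a) and $0\in P$ give $p_{ji}(\xi_i)\in P$ for each $i$. Hence $x\in P$. ∎

### (IV) THE LOWER BOUND

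Put $\lambda=1+\rho^3/(40(k+1)n^2)$.

PROPOSITION 2. *Let $\rho$ be sufficiently small, and let $R$ be a polytope with fewer than $n^m$ vertices. Assume that either*

$$\lambda^{-1}Q\subset R\subset\lambda P\ \text{ and }\ j\le s,\qquad\text{or}\qquad\lambda^{-1}P^*\subset R\subset\lambda Q^*\ \text{ and }\ j>s.$$

*Then there are vectors $x$ and $a$ such that*

$$x\pm a/k\in R,\qquad|x-z_j|=O(\rho),\qquad\operatorname{dist}(a,M\partial\Delta_j)=O(\rho). \tag{10}$$

*Proof.* Consider the first case. For a tuple $\mathbf u=(u_1,\dots,u_m)$ of inner members of $U$, put

$$F_{\mathbf u}=\{p_{j1}(u_1),\dots,p_{jm}(u_m)\},$$

$$x_{\mathbf u}=\frac1m\sum_ip_{ji}(u_i),\qquad h_{\mathbf u}=\frac1m\sum_iq_{ji}(\bar u_i).$$

By (c), both $x_{\mathbf u}$ and $h_{\mathbf u}$ are within $O(\rho)$ of $z_j$. For small $\rho$, (9) shows that their inner products with every member of $\mathcal P\cup\mathcal Q$ outside site $j$ are at most $1-\eta/2\le1-\kappa$. For the vectors of site $j$ we use (4), (a) and (b). We obtain $x_{\mathbf u}\in Q$ and

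$$\langle h_{\mathbf u},p\rangle=1\ \ (p\in F_{\mathbf u}),\qquad\langle h_{\mathbf u},p\rangle\le1-\kappa\ \ (p\in\mathcal P\setminus F_{\mathbf u}). \tag{11}$$

For each vertex $y$ of $R$, fix a convex combination $y/\lambda=\sum_{p\in\mathcal P}\alpha_p(y)\,p$, and let

$$S(y)=\{p:\alpha_p(y)\ge\rho\}.$$

There are at least $n^m$ distinct sets $F_{\mathbf u}$. Hence some $F_{\mathbf u}$ differs from $S(y)$ for every vertex $y$. Fix this tuple, and let $e(y)$ be the sum of the weights $\alpha_p(y)$ with $p\notin F_{\mathbf u}$.

The point $x=x_{\mathbf u}/\lambda$ lies in $R$. By Carathéodory's theorem it is a convex combination $\sum_y\beta_yy$ of at most $k+1$ vertices. Applying (11), we get

$$\lambda^{-1}=\langle h_{\mathbf u},x\rangle\le\lambda\Big(1-\kappa\sum_y\beta_ye(y)\Big).$$

Choose $y$ with $\beta_y\ge1/(k+1)$. Then

$$e(y)\le\frac{(k+1)(1-\lambda^{-2})}{\kappa}\le\frac{2(k+1)(\lambda-1)}{\kappa}\le\frac\rho2 .$$

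So $S(y)\subset F_{\mathbf u}$. The inclusion is strict, which means that some point of $F_{\mathbf u}$ has weight less than $\rho$. Thus $y$ is within $O(\rho)$ of the convex hull of the other $m-1$ points of $F_{\mathbf u}$. By (5) and (c), it is within $O(\rho)$ of $z_j+M\partial\Delta_j$.

Put $a=y-x$. The two estimates in (10) follow. The point $x+a/k$ lies on the segment $[x,y]$. The point

$$x-a/k=\frac{k+1}{k}\,x-\frac1k\,y$$

is a convex combination of vertices of $R$, because $\beta_y\ge1/(k+1)$.

For the second case, interchange $(\mathcal P,p_{ji},U)$ with $(\mathcal Q,q_{ji},V)$. This replaces $P$ by $Q^*$ and $Q$ by $P^*$. The argument used (4), (9), (b), (c) and the first sentence of (a), all of which are symmetric. The second half of (5) replaces the first. ∎

PROPOSITION 3. *For sufficiently small $\rho$, depending only on $k$, the following holds. If polytopes $R_1$ and $R_2$ both satisfy (1), $R_1$ has fewer than $n^m$ vertices, and $R_2$ has fewer than $n^m$ facets, then $R_1\not\subset3R_2$.*

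*Proof.* Apply Proposition 2 to $R_1$ for each $j\le s$, and to $R_2^*$ for each $j>s$. Denote the resulting vectors by $x_j,a_j$. If $R_1\subset3R_2$, then for $j\le s<l$ and all four choices of signs,

$$\langle x_j\pm a_j/k,\ x_l\pm a_l/k\rangle\le3 .$$

Average each of these inequalities with the one in which both signs are reversed. The mixed terms cancel, and we obtain

$$|\langle a_j,a_l\rangle|\le k^2(3-\langle x_j,x_l\rangle)\le4k^2+O(\rho).$$

But by (3) and (10), some such pair satisfies

$$|\langle a_j,a_l\rangle|\ge\mu M^2-O(\rho)=5k^2-O(\rho).$$

This is impossible for small $\rho$. ∎

*Proof of Theorem 1.* Fix $\rho$ as in Proposition 3. For even $k$, use (8), Proposition 1, and Proposition 3 with $R_1=R_2=R$.

In dimension $2m+1$, take the prisms $Q\times[-1,1]$ and $P\times[-1,1]$ over the pair just constructed. They satisfy (i) by (8). Suppose that $R$ satisfies (1) for the prisms and has fewer than $n^m$ vertices and fewer than $n^m$ facets. Let $R_1$ be its projection onto $R^{2m}$ and $R_2$ its section by $R^{2m}\times\{0\}$. These satisfy the hypotheses of Proposition 3.

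If $(x,t)\in R$, then $|t|\le\lambda$. Since $\lambda^2\le2$, the point $(0,-t/2)$ lies in $R$, and therefore

$$(x/3,0)=\tfrac13(x,t)+\tfrac23(0,-t/2)\in R.$$

Hence $R_1\subset3R_2$, a contradiction.

In both cases it remains to take $c$ small enough for the tolerance and for the two balls. ∎

## 4. Proving the Inclusion without an Interpolant

In this section a *call* maximizes a linear function over $D$ or over $C^*$ and returns a maximizer. A call for $D$ is a subproblem $SP(v)$. A call for $C^*$ finds the point where a ray leaves $C$, together with a supporting hyperplane there.

THEOREM 2. *Fix $k\ge4$ and $r\in(0,1]$. Let $D,C$ be compact convex sets with $rB\subset D\subset C\subset r^{-1}B$ that have a certificate of size $N$. Given $N$ and $\varepsilon\in(0,1/2]$, the algorithm below establishes $D\subset(1+\varepsilon)C$ after*

$$O\big(N^{(m+1)/2}\log^2(1/\varepsilon)\big)$$

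*calls.*

The algorithm combines greedy covering, as used for nested polytopes in [8], with the classical idea of cutting through a central point. It relies on two published results.

- Every finite set $Y\subset R^k$ has a *centrepoint* $v\in\operatorname{conv}Y$: each closed halfspace containing $v$ contains at least $|Y|/(k+1)$ points of $Y$ (Rado [12]).
- Fix $k\ge4$, and take $\nu$ points and $\nu$ halfspaces in $R^k$. If no $t$ of the halfspaces have $t$ of the points in common, then the number of incidences is $O(t^{2/(m+1)}\nu^{2m/(m+1)}+t\nu)$ (Chan and Har-Peled [13, Lemma 3.10]).

PROPOSITION 4. *Take nonempty finite families of points and closed halfspaces in $R^k$, with repetitions allowed. Suppose that at least a fraction $\tau>0$ of all pairs are incident. Then there are subfamilies, each comprising a fraction $\Omega(\tau^{(m+1)/2})$ of its family, in which all pairs are incident.*

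*Proof.* Repeat the members of each family equally often, so that both families have the same size $\nu$. Enlarge the halfspaces slightly and then perturb all members, making them distinct without changing the incidences. Let $t\ge1$ be the largest integer such that $t$ halfspaces share $t$ points. The incidence bound for $t+1$ gives $\tau=O((t/\nu)^{2/(m+1)})$. Now pass back to the original members. ∎

Put $\omega=\varepsilon/20$. Choose a set $\Gamma\subset r^{-1}B$ of size $O(\varepsilon^{-k})$ that comes within $r\omega$ of every point of $r^{-1}B$. Rounding a vector to $\Gamma$ changes its inner product with any point of that ball by at most $\omega$.

A vector $v$ *refutes* a pair $(x,y)$ *for $D$* if $\langle v,x\rangle\ge1+3\omega$. It refutes the pair *for $C^*$* if $\langle v,y\rangle\ge1+3\omega$.

ALGORITHM.

*Initialization.* Let $X=\{(x,y)\in\Gamma\times\Gamma:\langle x,y\rangle\ge1+9\omega\}$.

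*Phase.* If $X$ is empty, terminate. Otherwise set $n_0=|X|$, and start two lists, one for $D$ and one for $C^*$, both equal to $\Gamma$. Repeat Steps 1–3 until $|X|\le n_0/2$, and then begin a new phase.

*Step 1.* Delete from each list the vectors that refute fewer than $n_0/(4N)$ pairs of $X$. Choose a nonempty list $Y$.

*Step 2.* By Proposition 4, choose $X'\subset X$ and $Y'\subset Y$ such that every member of $Y'$ refutes every member of $X'$. Each subset can be taken to comprise at least a fraction $\theta=\Omega(N^{-(m+1)/2})$ of its set.

*Step 3.* Let $v$ be a centrepoint of $Y'$. Maximize $\langle v,\cdot\rangle$ over the set to which the list $Y$ refers, obtaining a point $w$. If $\langle v,w\rangle\le1+\omega$, delete $X'$ from $X$. Otherwise delete from $Y$ every $v'$ with $\langle v',w\rangle>1+\omega$.

*Proof of Theorem 2.* We first show that Step 1 always finds a nonempty list. Let $(Q,P)$ be a certificate. The vertices of $Q^*$ and of $P$ lie in $r^{-1}B$, as do $D$ and $C^*$.

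Let $(x,y)\in X$. Since $Q\subset P$ and $(1+4\omega)^2<1+9\omega$, either $x\notin(1+4\omega)Q$ or $y\notin(1+4\omega)P^*$. So the pair is refuted for $D$ by a rounded vertex of $Q^*$, or for $C^*$ by a rounded vertex of $P$.

One of these at most $2N$ vectors therefore refutes at least $|X|/(2N)>n_0/(4N)$ current pairs. Since $X$ only shrinks, Step 1 has not deleted it during this phase. Its maximum over the corresponding set is at most $1+\omega$, so Step 3 has not deleted it either.

Each call multiplies $|X|$ by at most $1-\theta$, or the size of one list by at most $1-\theta/(k+1)$. A phase thus takes $O(\theta^{-1}\log(1/\varepsilon))$ calls, and there are $O(\log(1/\varepsilon))$ phases.

Finally, let $x\in D$ and $y\in C^*$, and round them to $\tilde x,\tilde y\in\Gamma$. When Step 3 deletes $X'$, the vector $v\in\operatorname{conv}Y'$ refutes all of $X'$ and has maximum at most $1+\omega$. Such a vector cannot refute $(\tilde x,\tilde y)$. As $X$ ends empty, this pair was never in $X$. Hence $\langle x,y\rangle<1+11\omega\le1+\varepsilon$, which proves $D\subset(1+\varepsilon)C$. ∎

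## 5. Applications

**I.** Let $Q\subset P$ be the polytopes of Theorem 1, and consider the problem

$$\text{minimize}\ \ f(x)=-\min\{t\ge0:x\in tP\}\quad\text{subject to}\quad x\in Q. \tag{12}$$

The function $f$ is concave. The problem has the Generalized Rank $k$ Property of [1], with $\varphi$ the identity and $K=\{0\}$, and its subproblems are linear programs. Since

$$-f(x)=\min\Big\{\sum_p y_p:\ \sum_py_p\,p=x,\ y\ge0\Big\},$$

where $p$ runs over the vertices of $P$, it is a linear max-min problem of the kind discussed in Example 8 of [1]. Its optimal value is $-1$, by Proposition 1 and (11). At this value $D=Q$ and $C=P$, so optimality has a certificate of size $N$.

Algorithm 1 of [1], centred at $x^0=0$, maintains a polytope $S_h$ containing the polar of the current upper level set of $f$. It solves $SP(v)$ at every vertex of $S_h$, and cuts off one of these vertices in each iteration. It stops when $g(v)\le1$ at all vertices. We allow it the weaker test $g(v)\le\lambda$.

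CONSEQUENCE. *On problem (12), every terminating run of this algorithm that starts from a simplex solves at least $n^m-k-1$ subproblems. This holds for any choice of valid cuts, and even if the initial incumbent is optimal. For fixed $k$, the algorithm of Section 4 certifies the optimal value to the same tolerance with $O(n^{(m+1)/2}\log^2(2n))$ calls.*

*Proof.* Every upper level set that occurs is contained in $P$, so $R=S_h^*\subset P$. At termination $\lambda^{-1}Q\subset R$. By Theorem 1, $S_h$ has at least $n^m$ vertices or at least $n^m$ facets.

Each vertex required a subproblem. Each facet, apart from the $k+1$ initial ones, required an iteration, and distinct iterations cut off distinct vertices at which subproblems were solved. The last assertion is Theorem 2 with $r=c$ and $\varepsilon=\lambda-1$. ∎

Already for $k=4$, the two counts are $\Omega(N^2)$ and $O(N^{3/2}\log^2N)$.

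**II.** The Consequence covers the deeper cuts of [1, Section 4(IV)]. Restarting from another centre does not avoid the bound, because a last run that terminates exactly still produces an interpolant.

The remaining proposal of [1] is to apply a conical algorithm to the polar pair. Suppose that such an algorithm terminates exactly, having covered $P^*$ by simplices contained in $Q^*$. By the polar form of (11), $P^*$ contains $n^m$ points lying in the relative interiors of distinct faces of $Q^*$. This remains true for odd $k$, where the polars are bipyramids.

A simplex in $Q^*$ has fewer than $2^{k+1}$ nonempty faces, and the relative interior of each lies in the relative interior of a single face of $Q^*$. So it contains fewer than $2^{k+1}$ of these points. At least $n^m/2^{k+1}$ simplices are therefore needed.

**III.** Two cases are left open. The objective in (12) was constructed for the purpose, and we prove no such lower bound for a prescribed objective such as a product of affine functions. Nor do we treat methods that first partition the space and then build a separate interpolant in each part. Example 3 suggests that these could do better on our instances.

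## Appendix

The following use of the Wronskian is classical. It also underlies the subspace designs of [14].

LEMMA. *A real vector space of dimension $2d$ has $d^2+1$ subspaces $W_j$ of dimension $d$ such that every subspace of dimension at most $d$ meets some $W_j$ only in $0$.*

*Proof.* Identify the space with the polynomials in $t$ of degree less than $2d$. For $j=1,\dots,d^2+1$, let $W_j$ consist of those divisible by $(t-j)^d$.

It suffices to consider a subspace $L$ of dimension exactly $d$. Choose a basis of $L$ whose members have distinct degrees. Its Wronskian is a nonzero polynomial of degree at most

$$\sum_{i=d}^{2d-1}i-\sum_{i=0}^{d-1}i=d^2 .$$

If $L\cap W_j\ne\{0\}$, then a nontrivial combination of the basis vanishes at $j$ together with its first $d-1$ derivatives. The Wronskian then vanishes at $j$. This can happen for at most $d^2$ values of $j$. ∎
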